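# One Node Suffices to Learn a Bounded-Degree Gaussian Time Series Graph of Logarithmic Radius in Polynomial Time, Given Long Random Seasonal Lags

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to learn the conditional independence graph (CIG) of a stationary Gaussian time series when nearly all of its components are hidden. We consider autoregressive models with bounded degree, bounded condition number and coupling strengths bounded below, in which every node has one seasonal lag. The seasonal lags must be long, and those of nearby nodes must be far from satisfying any short integer relation. The graph and the weights are otherwise arbitrary.

Suppose that every node lies within distance $r$ of one of $k$ observed nodes. We recover the entire CIG, including the unknown number of hidden nodes, from the sample covariance of the observed series and their delayed copies. For fixed non-seasonal order and lags of size $e^{O(r+1)}$, the algorithm needs $e^{O(r+1)}\log(2k)$ samples, and its running time is polynomial in the size of the data. With lags drawn at random from a large enough polynomial range, a single node yields a $p$-node graph of radius $O(\log p)$ from polynomially many samples, in polynomial time.

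We also prove that the exponential dependence on $r$ is necessary, and that recovery from one node with polynomially many samples requires an autoregressive order of at least $p^{1-o(1)}$.

## 1. Introduction

A graphical model records which variables interact directly. For a stationary Gaussian time series $x(t)\in\mathbb R^p$, the CIG has one node per component series. Two nodes are non-adjacent when their series are independent given all the other series [1, 2]. In many applications only a few components can be recorded. We ask whether the rest of the graph can then still be learned, with a polynomial amount of data and computation.

When all nodes are observed, the CIG has been estimated through autoregressive (AR) models [3] and through penalized likelihood in the frequency domain [4]. Tugnait [5, 6] introduced a time-domain formulation in which the delayed copies of a component serve as the attributes of its node.

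Less is known with hidden nodes. Sparse plus low-rank methods [7, 8] allow a few hidden variables and recover the graph on the observed ones. Hidden nodes themselves can be located in trees [9] and, for i.i.d. data, in graphs with large girth and correlation decay [10], using dependencies among many observed nodes. A few measured nodes can identify a dynamical network whose topology is known and whose nodes all receive known inputs [11]. In general, very different networks can produce the same partial measurements [12]. Closest in spirit to this paper are the results of Gutkin and Smilansky [13] and of Kurasov and Nowaczyk [14]. They reconstruct a metric graph with rationally independent edge lengths from its exact, infinite Laplace spectrum.

In this paper we show that the delayed copies used in [5] can stand in for the unobserved nodes, provided each node has its own long seasonal lag. We assume bounds on the degree, the condition number and the coupling strengths, and a separation condition on the lags. Let every node be within distance $r$ of one of $k$ observed nodes. For fixed non-seasonal order we prove the following.

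- If the lags are of size $e^{O(r+1)}$, the whole CIG is recovered from $n=e^{O(r+1)}\log(2k)$ samples in $O(k^2n^2)$ operations. For fixed $r$ this is the familiar $O(\log p)$ sample size of the fully observed problem.
- Random lags from a large enough range are separated with high probability. Hence one node suffices to learn a graph of radius $O(\log p)$, with polynomial sample size and time.
- In the worst case $e^{\Omega(r)}\log(2k)$ samples are necessary. With one observed node and AR order at most $p^{1-\epsilon}$, the requirement grows to $\exp(\Omega(p^{\epsilon/2}))$.

We need no condition on girth, signs, incoherence or genericity of the weights. We know of no earlier polynomial-time, polynomial-sample guarantee for learning a graph with cycles and arbitrarily many hidden nodes from one passively observed series. The price is the seasonal-lag assumption, which [7–10] do not make.

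The idea that incommensurate delays label the parts of a graph comes from [13]. We also use polynomial approximation of a sparse inverse as in [15], a subharmonicity argument in the style of Herman [16], and neighborhood selection by conditional variances as in [17]. The new steps are a positivity property that singles out the lag of each hidden node, a symmetry that labels all other large autocovariances, and identities that turn these into conditional spectra of hidden nodes.

Sec. 2 describes the model and Sec. 3 the formulation. The algorithm is given in Sec. 4 and analyzed in Sec. 5. Sec. 6 works through an example.

*Notation*: $\iota=\sqrt{-1}$, and $e_v$ is the $v$th unit vector. $K_X$ is the principal submatrix of $K$ on the set $X$, and $\|K\|$ is the operator norm. Graph distance is written $\mathrm{dist}$, and $\mathcal N_u$ consists of $u$ and its neighbors. Constants $c,C,C_1,\dots$ and those in $O(\cdot)$ depend only on the parameters $\Delta,\beta,\kappa$ of Sec. 5.

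## 2. Graphical Models

### 2.1. Multivariate Time Series

Let $x(t)$, $t\in\mathbb Z$, be a zero-mean stationary Gaussian series with components indexed by $V$, $|V|=p$. Its autocovariance and power spectral density (PSD) are

$$R(\ell)=E\{x(t)x^\top(t-\ell)\},\qquad S_x(\omega)=\sum_\ell R(\ell)e^{-\iota\ell\omega}.$$

If $S_x$ is continuous and positive definite, then $\{u,v\}$ is an edge of the CIG $\mathcal G=(V,\mathcal E)$ if and only if $[S_x^{-1}]_{uv}\not\equiv0$ [2].

### 2.2. Seasonal Models with Hidden Nodes

We consider AR models of the form

$$S_x^{-1}(\omega)=B(\omega)+2\,\mathrm{diag}(a_v\cos\tau_v\omega),\qquad B(\omega)=\sum_{|h|\le q}B_he^{-\iota h\omega}. \tag{1}$$

Here $q\ge1$, the matrices $B_h=B_{-h}^\top$ and the numbers $a_v$ are real, and $\tau_v\in\{1,\dots,L\}$ is the *seasonal lag* of node $v$. Thus $x_v(t)$ interacts with the series in $\mathcal N_v$ at lags up to $q$, and with its own values $x_v(t\pm\tau_v)$. The seasonal term is diagonal, so $\mathcal G$ is the graph of $B$.

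We observe $x_s(t)$, $0\le t<n$, only for $s$ in a set $O$ of $k$ nodes. The quantities $p$, $\mathcal G$, $B$, $a_v$ and $\tau_v$ are unknown. To *recover* $\mathcal G$ means to output a graph that is isomorphic to $\mathcal G$ by a map fixing each node of $O$.

## 3. Multi-Attribute Formulation with Hidden Nodes

As in [5], attach the attributes $z_s(t)=[x_s(t)\ \cdots\ x_s(t-d)]^\top$ to each $s\in O$, and stack them into $y(t)$. We use only the following entries of the sample covariance of $y(t)$:

$$\hat R_{ss'}(\ell)=\hat R_{s's}(-\ell)=\frac1{n-d}\sum_{t=d}^{n-1}x_s(t)x_{s'}(t-\ell),\qquad 0\le\ell\le d. \tag{2}$$

To see what they contain, give each seasonal term its own angle:

$$K(\omega,\theta)=B(\omega)+2\,\mathrm{diag}(a_v\cos\theta_v),\qquad S=K^{-1},\qquad D=\det K. \tag{3}$$

We assume that $K$ is positive definite everywhere. Then $S_x(\omega)=S(\omega,\omega\tau)$. Below, $\mathbb E$ is the average over independent uniform angles $(\omega,\theta)$, and $\|\cdot\|_2$ is the corresponding $L^2$ norm. Expand

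$$S_{ss'}(\omega,\theta)=\sum_{h\in\mathbb Z,\ m\in\mathbb Z^V}f_{ss'}(h,m)\,e^{-\iota(h\omega+m\cdot\theta)}. \tag{4}$$

The coefficients are real. We call $h+m\cdot\tau$ the *lag* of the frequency $(h,m)$, since this is where the coefficient appears in $R_{ss'}$.

Fix $s\in O$ and write $F=S_{ss}$ and $f=f_{ss}$. The function $F$ gives access to the hidden nodes. Take two points that differ only in $\theta_v$, with cosines $c\ne c'$. The resolvent identity gives

$$F[c,c']:=\frac{F(c)-F(c')}{c-c'}=-2a_vS_{sv}(c)S_{vs}(c')=-\frac{2a_v|\chi|^2}{D(c)D(c')}, \tag{5}$$

where $\chi=DS_{sv}$ is a cofactor that does not contain $K_{vv}$. If $\chi\neq0$, three distinct values of the cosine therefore give

$$\frac{D(c^1)}{D(c^0)}=\frac{F[c^0,c^2]}{F[c^1,c^2]}. \tag{6}$$

Now fix $\omega$, three vectors $\theta^0,\theta^1,\theta^2$ and a set $A\subseteq V$. The *grid* over $A$ consists of the $3^{|A|}$ points whose coordinates in $A$ come from any of the three vectors, and whose other coordinates come from $\theta^0$. Consider a grid point built from $\theta^0$ and $\theta^1$. By changing one coordinate at a time and using (6), we can express $D/D(\omega,\theta^0)$ at that point through values of $F$ on the grid.

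For $X\subseteq A$, let $\nabla_X$ be the iterated divided difference between $\cos\theta_v^0$ and $\cos\theta^1_v$, $v\in X$, with the other coordinates held at $\theta^0$. Since $D$ is affine in each cosine,

$$\nabla_XD=\Big(\prod_{v\in X}2a_v\Big)\det K_{X^c}(\omega,\theta^0). \tag{7}$$

Hence, for $u\in A$, the values of $F$ on the grid determine

$$Z(u,A):=\left|\frac{\nabla_{A\setminus u}D}{\nabla_AD}\right|=\frac{K_{uu}-K_{uA^c}K_{A^c}^{-1}K_{A^cu}}{2|a_u|}, \tag{8}$$

evaluated at $(\omega,\theta^0)$. The numerator on the right is the reciprocal of the conditional spectrum of $u$ given $A\setminus u$. It is largest when $A\supseteq\mathcal N_u$.

Since $FD=\det K_{V\setminus s}$, the same values also determine

$$Z(u):=\left|\frac{\nabla_{\{u\}}(FD)}{FD}\right|=\begin{cases}0,&u=s,\\ 2|a_u|\,[K_{V\setminus s}^{-1}]_{uu},&u\ne s.\end{cases} \tag{9}$$

## 4. Lag-Labeling Solution to the Multi-Attribute Formulation

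The algorithm is given the bounds $q,L$ and the bounds $\Delta,\beta,\kappa,r$ of Sec. 5. It uses integers $J,n_0$ and thresholds $\lambda,\mu$, which are specified in Sec. 5.2. Put $d=4JL$ and $\gamma=\kappa^2/\beta^2$. Steps (a) and (b) are run separately for each $s\in O$, with $\hat R=\hat R_{ss}$.

**(a) Label the lags.** Let $\mathcal L=\{\ell:|\ell|\le d,\ |\hat R(\ell)|\ge\lambda\}$, and start with an empty list $\mathcal T$ of seasonal lags. For $\ell\in\mathcal L$ and $\nu\in\mathcal T$, let $m_\nu(\ell)$ be the integer nearest to

$$-\frac{\sum_{|i|\le2J}i\,\hat R(\ell+i\nu)^2}{\sum_{|i|\le2J}\hat R(\ell+i\nu)^2}, \tag{10}$$

and put $h(\ell)=\ell-\sum_{\nu\in\mathcal T}m_\nu(\ell)\nu$. Call $\ell$ *unexplained* if $|h(\ell)|>qJ$. While unexplained lags exist, take one with the largest $|\hat R(\ell)|$, add $|\ell|$ to $\mathcal T$, and recompute. At the end, regard each entry of $\mathcal T$ as a node and set

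$$\hat F(\omega,\theta)=\sum_{\ell\in\mathcal L}\hat R(\ell)\,e^{-\iota(h(\ell)\omega+m(\ell)\cdot\theta)}. \tag{11}$$

**(b) Select neighborhoods.** Let $U=\{\nu\in\mathcal T:|\hat R(\nu)|\ge\mu/2\}$. For each $u\in A\subseteq U$ with $|A|\le\Delta+1$, draw $\omega,\theta^0,\theta^1,\theta^2$ independently and uniformly. Compute $\hat Z(u,A)$ and $\hat Z(u)$ from (6), (8) and (9), with $\hat F$ in place of $F$. Clip them to $[0,\beta^2/\kappa]$, using $0$ if they are undefined. Let $\bar Z$ denote the average over $n_0$ independent draws.

Identify $s$ with the minimizer of $\bar Z(u)$. Estimate $\mathcal N_u$ by the smallest $A$ with

$$\bar Z(u,A)\ge\max_{A'}\bar Z(u,A')-\gamma/2.$$

By breadth-first search from $s$, list the neighborhoods of all nodes within distance $r$ of $s$.

**(c) Merge.** Call $s,s'\in O$ *close* if $\max_{|\ell|\le d}|\hat R_{ss'}(\ell)|\ge\lambda$. Identify a node listed by $s$ with a node listed by $s'$ when $s,s'$ are close and the two seasonal lags are equal. Output the union of the listed edges.

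**Remark 1.** The number of nodes $p$ is not an input. The exhaustive search in (b) runs only over $U$, whose size will be bounded independently of $p$. $\square$

## 5. Theoretical Analysis

Fix $\Delta\ge3$, $\beta>1$ and $0<\kappa\le1$. We assume:

- **(A0)** $\mathcal G$ has maximum degree at most $\Delta$, and $\beta^{-1}I\preceq K(\omega,\theta)\preceq\beta I$ for all $\omega,\theta$.
- **(A1)** $|a_v|\ge\kappa$ for every node, and $\exp(\mathbb E\log|B_{uv}(\omega)|)\ge\kappa$ for every edge.
- **(A2)** Every node is within distance $r$ of $O$.

For an edge with one active lag, the geometric mean in (A1) is the absolute value of its coefficient. Note that (A0) implies $2|a_v|\le\beta$.

The lags are **$H$-separated** if $|b\cdot\tau|>qH$ for every nonzero $b\in\mathbb Z^V$ with $\|b\|_1\le H$ whose support lies in a connected set of at most $H$ nodes.

### 5.1. Four Lemmas

Put $\varrho=1-\beta^{-2}$ and $\varepsilon_j=\beta\varrho^{j+1}$. For fixed $s$, let $\mathcal I_j$ be the set of $(h,m)$ such that $|h|\le qj$, $\|m\|_1\le j$, and the support of $m$ lies in a connected set of at most $j+1$ nodes containing $s$.

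***Lemma 1*** *(Truncation)*: Assume (A0), and let $S^{(j)}=\beta^{-1}\sum_{i=0}^j(I-K/\beta)^i$. Then $\|S-S^{(j)}\|\le\varepsilon_j$ everywhere. The entry $S^{(j)}_{ss'}$ has all its frequencies in $\mathcal I_j$, and it vanishes if $\mathrm{dist}(s,s')>j$. Moreover

$$|\mathcal I_j|\le N_j:=(2qj+1)(\Delta+1)^{2j}8^{j+1}.\qquad\bullet$$

*Proof.* The first claim follows from $\|I-K/\beta\|\le\varrho$.

An entry of $(I-K/\beta)^i$ is a sum over walks of $i$ steps, where a step may stay in place. Each step contributes either a frequency of size at most $q$ in $\omega$, or $\pm e_v$ at the current node $v$. This gives the next two claims.

Every connected set of at most $j+1$ nodes containing $s$ is the range of such a walk of $2j$ steps, so there are at most $(\Delta+1)^{2j}$ such sets. Each supports at most $2^{j+1}\binom{2j+2}{j+1}\le8^{j+1}$ integer vectors of $\ell_1$ norm at most $j+1$. $\square$

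By Parseval's identity, the coefficients of $S_{ss'}$ outside $\mathcal I_j$ have $\ell_2$ norm at most $\varepsilon_j$.

The next lemma shows that different paths between two nodes cannot cancel on average, whatever the weights.

***Lemma 2*** *(No cancellation)*: Assume (A0) and (A1), and let $C_1=(\Delta+1)\log(\beta/\kappa)$. If $\mathrm{dist}(u,v)\le j$, then $\mathbb E\log|S_{uv}|\ge-C_1(j+1)$. $\bullet$

*Proof.* Let $X$ contain $u$, $v$ and a node $w\notin\{u,v\}$. Write $[K_X^{-1}]_{uv}=\chi_X/\det K_X$. The cofactor $\chi_X$ is affine in $\cos\theta_w$, with slope $\pm2a_w\chi_{X\setminus w}$. For complex $\alpha,\alpha'$, Jensen's formula gives

$$\frac1{2\pi}\int_0^{2\pi}\log|\alpha+2\alpha'\cos\vartheta|\,d\vartheta\ge\log|\alpha'|.$$

Also $\det K_X\le\beta\det K_{X\setminus w}$. Therefore

$$\mathbb E\log\big|[K_X^{-1}]_{uv}\big|\ge\mathbb E\log\big|[K_{X\setminus w}^{-1}]_{uv}\big|-\log(\beta/\kappa). \tag{12}$$

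Let $P$ be a shortest path from $u$ to $v$. Starting from $X=V$, use (12) to delete the at most $\Delta(j+1)$ nodes outside $P$ that are adjacent to $P$. The path $P$ is then a connected component, and $K_P$ is tridiagonal because $P$ has no chords. So

$$\big|[K_P^{-1}]_{uv}\big|=\frac{\prod_{\{w,w'\}\in P}|B_{ww'}|}{\det K_P},\qquad \det K_P\le\beta^{j+1}.$$

By (A1), the mean logarithm of this entry is at least $-(j+1)\log(\beta/\kappa)$. $\square$

***Lemma 3*** *(Seasonal lags dominate)*: Assume (A0) and (A1), and put $\mu_j=\frac12\kappa\beta^{-8}e^{-2C_1(j+1)}$. If $\mathrm{dist}(s,v)\le j$, then $|f(0,e_v)|\ge\mu_j$, and

$$|f(h,m)|\le|f(0,e_v)|-\mu_j\quad\text{whenever } m_v\ne0\text{ and }(h,m)\ne(0,\pm e_v).\qquad\bullet$$

*Proof.* Fix all angles except $\theta_v$, and let $S^\circ$ be the value of $S$ at $\cos\theta_v=0$. Put $b=2a_vS^\circ_{vv}$ and $w=|S^\circ_{sv}|^2/S^\circ_{vv}\ge0$. The Sherman–Morrison formula gives

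$$F=S^\circ_{ss}-w+\frac{w}{1+b\cos\theta_v},\qquad S_{uv}=\frac{S^\circ_{uv}}{1+b\cos\theta_v}\quad\text{for all }u.$$

Taking $u=v$ shows that $1+b\cos\theta_v\ge\beta^{-2}$. Hence $2\kappa/\beta\le|b|\le\varrho$. We have

$$\frac1{1+b\cos\theta_v}=\frac1{\sqrt{1-b^2}}\sum_{i\in\mathbb Z}(-\xi)^{|i|}e^{\iota i\theta_v},\qquad \xi=\frac b{1+\sqrt{1-b^2}},$$

where $\kappa/\beta\le|\xi|\le\varrho$ and $\xi$ has the sign of $a_v$. So for $i\ne0$, the $i$th harmonic of $F$ in $\theta_v$ equals $(-\operatorname{sgn}a_v)^i\,g\,|\xi|^{|i|-1}$, where

$$g=\frac{w|\xi|}{\sqrt{1-b^2}}\ge\kappa\beta^{-2}|S^\circ_{sv}|^2\ge\kappa\beta^{-6}|S_{sv}|^2.$$

The sign of this harmonic does not depend on the other angles. Let $g_0=\exp(\mathbb E\log g)$. Lemma 2 gives $g_0\ge2\beta^2\mu_j$, and so $|f(0,e_v)|=\mathbb Eg\ge g_0\ge\mu_j$.

If $|m_v|\ge2$, then $|f(h,m)|\le\varrho\,\mathbb Eg\le\mathbb Eg-\beta^{-2}g_0$.

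If $|m_v|=1$ and $(h,m)\ne(0,\pm e_v)$, the angle $\phi=h\omega+\sum_{u\ne v}m_u\theta_u$ is uniform modulo $2\pi$, and $|f(h,m)|=|\mathbb E(g\cos\phi)|$. Since $\mathbb E\log(1\pm\cos\phi)=-\log2$, Jensen's inequality gives

$$\mathbb Eg-|f(h,m)|=\min_\pm\mathbb E\{g(1\pm\cos\phi)\}\ge g_0/2.\qquad\square$$

***Lemma 4*** *(Stability)*: Assume (A0) and (A1). There is a constant $C_2$ with the following property. Let $u\in A$ and $|A|\le\Delta+1$, with all nodes of $A$ within distance $j$ of $s$. If $\|\hat F-F\|_2\le e^{-C_2(j+1)}$, then over the random draws of step (b), the estimates $\hat Z(u,A)$ and $\hat Z(u)$ have mean absolute error at most $\gamma/16$. $\bullet$

*Proof.* Put $\zeta=\gamma\kappa/(32\beta^2)$. There are at most $3^{\Delta+1}$ grid points, and each is uniformly distributed. So there is a constant $C'$ such that, with probability at least $1-\zeta$, the following all hold.

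1. For each $v\in A$, the three cosines $\cos\theta^i_v$ differ pairwise by at least $1/C'$.
2. For each $v\in A$ and each grid point, $|S_{sv}|\ge e^{-C'(j+1)}$. This follows from Lemma 2 and Markov's inequality for the nonnegative variable $\log(\beta/|S_{sv}|)$.
3. At each grid point, $|\hat F-F|\le C'e^{-C_2(j+1)}$, again by Markov's inequality.

On this event, (5) shows that the divided differences in (6) have modulus at least $2\kappa e^{-2C'(j+1)}$. They are therefore estimated with relative error $O(\upsilon)$, where $\upsilon=e^{(2C'-C_2)(j+1)}$.

Each normalized value $D/D(\omega,\theta^0)$ is a product of at most $\Delta+1$ ratios (6), and each ratio lies in $[\beta^{-2},\beta^2]$. For large $C_2$ these values thus have error $O(\upsilon)$. By item 1, so do their divided differences.

The denominators in (8) and (9) are bounded below, because $F\ge1/\beta$ and (7) gives $|\nabla_AD|/D\ge(2\kappa/\beta)^{|A|}$. Hence both estimates have error $O(\upsilon)$ on the event.

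The true values lie in $[0,\beta^2/\kappa]$, so clipping does not increase the error. The mean error is at most $O(\upsilon)+\zeta\beta^2/\kappa$, which is at most $\gamma/16$ for large $C_2$. $\square$

### 5.2. Exact Recovery

***Theorem 1*** *(Exact recovery)*: Let $M=qe^{r+1}$. There are a constant $C=C(\Delta,\beta,\kappa)$ and an integer $H\le C\log M$, depending only on $\Delta,\beta,\kappa,q,r$, with the following property. Suppose that the model (1) satisfies (A0)–(A2) and that its lags are $H$-separated. Let $0<\delta<1/2$ and

$$n\ge HL+M^C\log(kL/\delta). \tag{13}$$

Then the algorithm of Sec. 4 recovers $\mathcal G$ with probability at least $1-\delta$, using $O(k^2n^2)$ arithmetic operations. $\bullet$

*Proof.* **Parameters.** Make the following choices in order, taking each integer as small as possible.

1. Put $\mu=\mu_{r+1}$, and choose $j_0$ with $\varepsilon_{j_0}<\mu/4$.
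2. Put $\eta=\min\{\mu,e^{-C_2(j_0+1)}\}$, and choose $j_1$ with $\varepsilon_{j_1}\le\eta/4$.
3. Put $\lambda=\eta/(8\sqrt{N_{j_1}})$, and choose $j_2$ with $\varepsilon_{j_2}<\lambda/2$.
4. Choose $J\ge\max\{j_2,r+1\}$ such that
$$\sigma:=3\varepsilon_J\le\min\Big\{\frac{\mu_{j_2}}3,\ \frac{\lambda^2}{200\beta J^2}\Big\}.$$

Put $H=4J$. Since $\varepsilon_j$ decays geometrically, each of these integers is $O(\log M)$, and each of $\mu,\eta,\lambda,\sigma$ is at least $M^{-O(1)}$. Also $j_1\le j_2\le J$ and $\sigma\le\lambda/2\le\mu/16$. Separation implies $L>q$, so all lags used below are at most $qJ+3JL\le d$ in modulus.

**Sampling error.** The Hanson–Wright inequality [18] states that for a standard Gaussian vector $z$,

$$P(|z^\top Qz-\operatorname{tr}Q|>\epsilon)\le2\exp\big(-c\min\{\epsilon^2/\|Q\|_F^2,\ \epsilon/\|Q\|\}\big).$$

By (A0), the covariance matrix of the record has norm at most $\beta$. So each entry (2) is such a quadratic form, with mean $R_{ss'}(\ell)$, $\|Q\|\le\beta/(n-d)$ and $\|Q\|_F^2\le\beta^2/(n-d)$. By (13) and a union bound, with probability at least $1-\delta/2$ all these entries have error at most $\varepsilon_J$. We condition on a record with this property.

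**Absence of collisions.** Fix $s\in O$, and let $f^{(J)}_{ss'}$ be the coefficients of $S^{(J)}_{ss'}$. By Lemma 1, $\hat R_{ss'}(\ell)$ is within $2\varepsilon_J$ of the sum of those $f_{ss'}^{(J)}(h,m)$ that have lag $\ell$.

Let $(h,m)\in\mathcal I_J$, $\mathrm{dist}(s,u)\le J$ and $|i|\le2J$. Suppose that $(h',m')\in\mathcal I_J$ has the same lag as $(h,m+ie_u)$. The vector $b=m+ie_u-m'$ has $\|b\|_1\le4J$ and $|b\cdot\tau|\le2qJ$, and its support lies in a connected set of at most $3J+1$ nodes. Separation forces $b=0$, and then $h'=h$. Therefore

$$\big|\hat R_{ss'}(h+m\cdot\tau+i\tau_u)-f^{(J)}_{ss'}(h,m+ie_u)\big|\le2\varepsilon_J, \tag{14}$$

and in particular

$$\big|\hat R_{ss'}(h+m\cdot\tau)-f_{ss'}(h,m)\big|\le\sigma. \tag{15}$$

Since $\lambda>2\varepsilon_J$, each $\ell\in\mathcal L$ is the lag of exactly one $(h,m)\in\mathcal I_J$. We call this the *true label* of $\ell$. By (15), $|f(h,m)|\ge\lambda/2>\varepsilon_{j_2}$, so the true label lies in $\mathcal I_{j_2}$.

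Let $T$ be the set of nodes that occur in the supports of true labels. They are within distance $j_2$ of $s$, and by separation their seasonal lags are distinct.

**Step (a).** Let $\ell\in\mathcal L$ have true label $(h,m)$, and let $u\in T$. We first show that (10) with $\nu=\tau_u$ rounds to $m_u$.

Put $b_i=f^{(J)}_{ss}(h,m+ie_u)$ and $\hat b_i=\hat R(\ell+i\tau_u)$. The function $S^{(J)}_{ss}$ is even in $\theta_u$ and has degree at most $J$ in it. Thus $b_i$ is symmetric about $i=-m_u$ and vanishes for $|i+m_u|>J$. It follows that

$$\sum_{|i|\le2J}(i+m_u)\,b_i^2=0.$$

By (14) and $|b_i|\le2\beta$, we have $|\hat b_i^2-b_i^2|\le5\beta\sigma$. Also $\hat b_0^2\ge\lambda^2$. So (10) differs from $m_u$ by at most

$$\frac{(4J+1)\cdot3J\cdot5\beta\sigma}{\lambda^2}<\frac12.$$

Next, suppose that $m_v\ne0$ and $(h,m)\ne(0,\pm e_v)$. Lemma 3 and (15) give

$$|\hat R(\tau_v)|\ge|\hat R(\ell)|+\mu_{j_2}-2\sigma>|\hat R(\ell)|. \tag{16}$$

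In particular $\tau_v\in\mathcal L$ for every $v\in T$.

Now suppose inductively that $\mathcal T$ lists the seasonal lags of a subset $X\subseteq T$. Then

$$h(\ell)=h+\sum_{v\notin X}m_v\tau_v.$$

If $m$ is supported in $X$, this has modulus at most $qJ$. Otherwise separation makes its modulus greater than $3qJ$. So the unexplained lags are exactly those whose true labels involve some node $v\notin X$. For such a node, $\tau_v$ is itself unexplained. By (16), the unexplained lag with the largest $|\hat R|$ must therefore be $\pm\tau_v$ for some $v\in T\setminus X$. Hence the loop ends with $X=T$, and all labels are correct.

We bound $\|\hat F-F\|_2$ by splitting the frequencies into three groups.

- There are at most $4\beta^2/\lambda^2$ true labels, by Parseval's identity. By (15) they contribute at most $2\beta\sigma/\lambda\le\eta/4$.
- The other frequencies in $\mathcal I_{j_1}$ have $|f|\le2\lambda$. They contribute at most $2\lambda\sqrt{N_{j_1}}=\eta/4$.
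- The remaining frequencies contribute at most $\varepsilon_{j_1}\le\eta/4$.

Thus $\|\hat F-F\|_2\le\eta$.

**Step (b).** If $\mathrm{dist}(s,v)\le r+1$, then Lemma 3 and (15) give $|\hat R(\tau_v)|\ge\mu-\sigma\ge\mu/2$, so $v\in U$. Conversely, $v\in U$ implies $|f(0,e_v)|\ge\mu/4>\varepsilon_{j_0}$, so $\mathrm{dist}(s,v)\le j_0$. Hence $|U|\le M^{O(1)}$, and Lemma 4 applies to every set examined.

Take $n_0$ to be a large enough constant multiple of $\log(kM/\delta)$. By Lemma 4 and Hoeffding's inequality, with probability at least $1-\delta/2$ every $\bar Z$, for every $s\in O$, is within $\gamma/8$ of $\mathbb EZ$.

By (9), $Z(s)=0$, while $Z(u)\ge2\kappa/\beta\ge\gamma$ for $u\ne s$. So $s$ is identified correctly.

Let $\mathrm{dist}(s,u)\le r$, so that $\mathcal N_u\subseteq U$. By (8), $\mathbb EZ(u,A)=\mathbb EK_{uu}/(2|a_u|)$ whenever $A\supseteq\mathcal N_u$. If $A$ omits a neighbor $v$, the mean is smaller by at least

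$$\frac{\mathbb E|B_{uv}|^2}{2|a_u|\beta}\ge\frac{\kappa^2}{\beta^2}=\gamma.$$

Thus the sets that pass the test are exactly those containing $\mathcal N_u$, and the smallest is $\mathcal N_u$.

**Step (c).** Suppose that $s$ and $s'$ list the same node. Then $\mathrm{dist}(s,s')\le2r+2$, and Lemma 2 gives

$$\|S_{ss'}\|_2\ge e^{-C_1(2r+3)}\ge\eta.$$

The frequencies outside $\mathcal I_{j_1}$ carry norm at most $\eta/4$. So some coefficient in $\mathcal I_{j_1}$ has modulus at least $6\lambda$, and $s,s'$ are close by (15).

Conversely, if $\mathrm{dist}(s,s')>j_2$, then Lemma 1 gives $|\hat R_{ss'}(\ell)|\le\varepsilon_{j_2}+\varepsilon_J<\lambda$ for all $|\ell|\le d$. So two nodes listed by close $s,s'$ lie in a connected set of at most $j_2+2r+3\le H$ nodes. By separation, their seasonal lags are equal only if they are the same node. The identifications are therefore exact. By (A2) every node and every edge is listed, so the output is $\mathcal G$.

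**Cost.** Computing (2) takes $O(k^2nd)$ operations. On the good event, the sets $\mathcal L$, $\mathcal T$ and $U$ have size $M^{O(1)}$, and the remaining work is $k^2M^{O(1)}\log(k/\delta)$. The total is $O(k^2n^2)$. A run that exceeds this budget is stopped. $\square$

Separation is a local condition, and most choices of long lags satisfy it.

***Corollary 1***: Assume (A0)–(A2), and let $H$ and $M$ be as in Theorem 1. There are constants $C_3,C_4$ for which the following hold.

(i) *(High dimension.)* Every graph of degree at most $\Delta$ admits $H$-separated lags with $L\le M^{C_3}$. For any such lags, $n\ge M^{C_4}\log(k/\delta)$ samples suffice to recover $\mathcal G$ with probability at least $1-\delta$.

(ii) *(Random lags.)* Fix $\mathcal G$, $B$ and the $a_v$. Draw the lags independently and uniformly from $\{1,\dots,L\}$, where $L\ge pM^{C_3}/\delta$. Under (13), the algorithm recovers $\mathcal G$ with probability at least $1-2\delta$.

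(iii) *(One node.)* Suppose that $O=\{s\}$ and that all nodes are within distance $r=O(\log p)$ of $s$. Draw the lags as in (ii), with $L=\lceil pM^{C_3}/\delta\rceil$. Then, with probability at least $1-2\delta$, the whole graph is recovered from $x_s$ alone, with sample size and running time polynomial in $p$, $q$ and $1/\delta$. $\bullet$

*Proof.* By the count in Lemma 1, at most $(\Delta+1)^{2H}8^H$ of the vectors $b$ in the definition of separation involve a given node $v$. Once the other lags in its support are fixed, each such $b$ excludes at most $2qH+1$ values of $\tau_v$. For a suitable $C_3$, the product of these two numbers is at most $M^{C_3}-1$.

For (i), choose the lags one at a time, enforcing each constraint when the last node of its support is assigned. For (ii), a union bound shows that separation fails with probability at most $pM^{C_3}/L\le\delta$. In both cases we then apply Theorem 1. Part (iii) follows because $M=q\,p^{O(1)}$. $\square$

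### 5.3. Lower Bounds

***Theorem 2*** *(Necessity)*:

(a) Let $5\kappa\le1-\beta^{-1}$ and $r,k\ge1$. Suppose that an estimator recovers $\mathcal G$ with probability at least $0.9$ for every model in Corollary 1(i) with $k$ observed nodes. Then, even if the lags are known,

$$n\ge c\,\varrho^{-4r}\log(2k).$$

(b) Let $r$ be large and $p=2^{r+1}-1$. Consider the graphs obtained from the complete binary tree of depth $r$ by adding a perfect matching on its leaves, with only the root observed. Give each graph any model whose inverse PSD is a trigonometric polynomial of degree at most $L$, where $L\ge1$, with eigenvalues in $[\beta^{-1},\beta]$. If an estimator recovers each of these graphs with probability at least $0.9$, then

$$L\log^2(2nL)\ge c\,p\log p.\qquad\bullet$$

*Proof.* Let two scalar PSDs take values in $[\beta^{-1},\beta]$ and differ uniformly by at most $\epsilon$. The difference $\Gamma=\Sigma_1-\Sigma_0$ of their $n\times n$ covariance matrices has $\|\Gamma\|\le\epsilon$. Bounding the Kullback–Leibler divergence by its symmetrized version gives

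$$\mathrm{KL}\le\tfrac12\operatorname{tr}(\Sigma_0^{-1}\Gamma\,\Sigma_1^{-1}\Gamma)\le\tfrac12n\beta^2\epsilon^2. \tag{17}$$

(a) Take a path $v_0,\dots,v_{r-1}$ with $v_0$ observed, and attach two further nodes $w,w'$ to $v_{r-1}$. Let $\mathcal G_0$ consist of $k$ disjoint copies, and let $\mathcal G_i$ add the edge $\{w,w'\}$ in copy $i$. Use $a_v=\kappa$ and $B=I-\kappa\,\mathrm{Adj}$, where $\mathrm{Adj}$ is the adjacency matrix. Use the same lags in all these models, chosen by Corollary 1(i) for the graph with all $k$ extra edges. Then (A0)–(A2) and separation hold for each model.

A closed walk from $v_0$ that uses the extra edge has at least $2r+1$ steps. By Lemma 1, this edge changes the PSD of $v_0$ by at most $2\varepsilon_{2r}$. The copies are independent, so (17) gives

$$\mathrm{KL}(P_i\|P_0)\le2n\beta^2\varepsilon_{2r}^2.$$

Some output $\mathcal G_i$, $i\ge1$, has probability at most $0.1/k$ under $P_0$, and it has probability at least $0.9$ under $P_i$. By data processing, $\mathrm{KL}(P_i\|P_0)\ge0.9\log(10k)-\log2$. This proves (a).

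(b) An isomorphism that fixes the root preserves depth, so it is one of the $2^{2^r-1}$ automorphisms of the tree. There are $(2^r-1)!!$ matchings. Hence the family contains $e^{\Omega(p\log p)}$ isomorphism classes.

Put $\epsilon=1/(4\beta\sqrt n)$. By the series in Lemma 1, the PSD of the root is within $\epsilon$ of a cosine polynomial of degree $O(L\log2n)$ with bounded coefficients. Round the coefficients to a grid fine enough that the additional error is at most $\epsilon$. At most $\exp\{O(L\log^2(2nL))\}$ polynomials result.

Two models with the same rounded polynomial have PSDs within $4\epsilon$ of each other. By (17) and Pinsker's inequality, their total variation distance is at most $1/2$. Successful recovery of two non-isomorphic graphs requires a distance of at least $0.8$. So there must be at least as many polynomials as isomorphism classes. $\square$

For fixed $q$, part (a) matches Corollary 1(i) up to the constant in the exponent. Part (b) shows that order $L\le p^{1-\epsilon}$ forces $n\ge\exp(\Omega(p^{\epsilon/2}))$ for large $p$. Thus long memory is necessary for a result like Corollary 1(iii). We do not claim that it must take the seasonal form (1).

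## 6. Example

A three-node calculation shows where the information lies. Let $V=\{s,u,v\}$, with only $s$ observed. Let $B=I-\frac12\mathrm{Adj}$ and $\Sigma=B^{-1}$. Without seasonal terms, $x_s$ is white noise.

Now set all seasonal coefficients equal to a small number $a$. Expanding $F$ in powers of $a$ gives

$$f(0,e_u)=-a\Sigma_{su}^2+O(a^3),\qquad f(0,e_u\pm e_v)=2a^2\Sigma_{su}\Sigma_{uv}\Sigma_{vs}+O(a^4).$$

So the autocovariance of $x_s$ has peaks at $\tau_u$, $\tau_v$ and $\tau_u\pm\tau_v$. The last two have equal leading terms, which reflects the symmetry used in (10). They also carry the covariance $\Sigma_{uv}$ of the two hidden nodes:

$$\lim_{a\to0}\frac{f(0,0)\,f(0,e_u+e_v)}{2f(0,e_u)\,f(0,e_v)}=\frac{\Sigma_{ss}\Sigma_{uv}}{\Sigma_{su}\Sigma_{sv}}.$$

This limit is $1$ for the path $u-s-v$ and $3$ for the path $s-u-v$. Theorem 1 does not need $a$ to be small, because it uses the exact identities (5)–(9) in place of this expansion.

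## 7. Conclusions

We considered learning the CIG of a Gaussian time series from a few of its components and their delayed copies. For well-conditioned, bounded-degree models with strengths bounded below and separated seasonal lags at all nodes, the entire graph can be recovered in time polynomial in the size of the data. For fixed non-seasonal order and lags as in Corollary 1(i), the worst-case cost of the hidden nodes is a factor $e^{\Theta(r)}$ in sample size. One node therefore gives polynomial complexity on graphs of logarithmic radius.

The exponents in our upper bounds are large and have not been optimized, and we report no simulations. It remains open to find the best exponents, and to treat models in which the long delays lie on the edges, or in which only some nodes have a seasonal lag.
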